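\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Clip}{\mathrm{Clip}}
\newcommand{\pred}{\widehat{y}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{I}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tr}{{\scriptscriptstyle\mathsf{T}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{BARISTA: An Optimal Reduction from Contextual Bandits\\ to Batch Learning}
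\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the regret that can be achieved efficiently in contextual bandits with i.i.d.\ covariates and adaptively chosen costs, when the policy class is accessed through a batch learning algorithm instead of an empirical risk minimization (ERM) oracle. The batch learner is a black box and may be improper. If its excess risk on $m$ examples is $\eps(m)$, our algorithm BARISTA has regret $\widetilde O(\min_m\{m+dn\,\eps(m)\})$ over $n$ rounds with $d$ actions, using unlabeled data and polynomially many calls to the learner. This is the regret that explore-then-commit obtains for i.i.d.\ costs. We prove a lower bound that matches it, for fixed $d$ and up to logarithmic factors, and that holds even with full information. In particular, a batch rate of $m^{-1/2}$ yields regret $n^{2/3}$ and in general nothing better, although an ERM oracle yields $\sqrt n$.
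\end{abstract}

\section{Introduction}

In the contextual bandit problem, a decision maker repeatedly sees side information, takes an action, and learns the cost of that action alone. The policy classes of interest are too large to enumerate, and so efficient methods are built as reductions to supervised learning \cite{LZ07,DHK11,AHK14}. Such a reduction also measures the computational price of moving from the batch problem to the bandit problem. Rakhlin and Sridharan \cite{RS16} studied this price for i.i.d.\ contexts and arbitrary costs.

In that paper and its successors, the batch problem is represented by an ERM oracle. The $n^{3/4}$ regret of their algorithm BISTRO was improved to $n^{2/3}$ in \cite{SLKS16,BHSS23}, and recently to nearly $\sqrt n$ in \cite{BH26}. But ERM asks for much more than learning. It is NP-hard for classes, such as cuts and orderings, that improper methods learn in polynomial time \cite{HKS12}. For this reason \cite{RS16} also allows ERM over a tractable superset of the class. This still requires optimization over one fixed set of small Rademacher complexity, and a learning algorithm need not supply such a set.

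In the present paper we assume only that the class can be learned in the batch setting, and we find the optimal regret up to logarithmic factors.

The protocol is the hybrid one of \cite{LM09,RS16}. On round $t=1,\ldots,n$, a context $x_t\in\X$ is drawn from a distribution $P_x$, independently of the past. We choose a distribution $q_t$ on $d$ actions, play $\pred_t\sim q_t$, and observe the coordinate $c_t(\pred_t)$ of a cost vector $c_t\in[0,1]^d$. An adversary chooses $c_t$ knowing everything that happened before the draw of $\pred_t$, including our earlier actions and coin flips. As in \cite{RS16,SLKS16,BH26}, we may draw unlabeled contexts from $P_x$. Given a class $\F$ of policies $\X\to[d]$, the regret is
\begin{align*}
\Reg=\sum_{t=1}^n q_t^\tr c_t-\inf_{f\in\F}\sum_{t=1}^n c_t(f(x_t)).
\end{align*}

Suppose some algorithm learns $\F$ from $m$ i.i.d.\ examples with excess risk $\eps(m)$. If the costs were i.i.d.\ too, we could explore uniformly for $m$ rounds, train once, and commit, in the spirit of \cite{LZ07}. Against any fixed policy this loses at most $m+dn\,\eps(m)$. We show that the same expression governs the adversarial problem.
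\begin{itemize}
\item Against any adaptive adversary, BARISTA has expected regret $\widetilde O(m+dn\,\eps(m))$ and calls the learner $\mathrm{poly}(n,d)$ times (Theorem~\ref{thm:main}). For $\eps(m)=\sqrt{L/m}$ the regret is $\widetilde O(L^{1/3}(dn)^{2/3})$.
\item No efficient reduction has regret below a constant times $\min_m\{m+n\,\eps(m)\}$, even with two actions, known $P_x$, and full information (Theorem~\ref{thm:lower}). For $\eps(m)=\sqrt{L/m}$, improving on $L^{1/3}n^{2/3}$ takes $e^{\Omega(L)}/n$ calls.
\end{itemize}

The second result bears on the question of whether i.i.d.\ contexts make online learning computationally as easy as statistical learning \cite{LM09,WSS24,BuH26}. Relative to an ERM oracle they do \cite{RSS12,BuH26}. Relative to a statistical learner they do not: accuracy $\alpha$ takes $L/\alpha^2$ examples in the batch setting and $L/\alpha^3$ rounds online. By the first result, bandit feedback then adds only factors of $d$ and $\log n$.

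The closest earlier conversion of a batch learner into an online one is due to Kakade and Kalai \cite{KK05}, with the rate improved in \cite{CS11}. It works with full information and needs a proper learner, which amounts to ERM. Approximate and improper oracles have been used for online linear optimization \cite{KKL09,HHLL18}, but the bounds there scale with the Euclidean size of the decision set, which here grows with the number of contexts. Daskalakis and Golowich \cite{DG24} ask about oracles weaker than ERM for contextual bandits. We are not aware of an earlier guarantee for bandits with adversarial costs that uses only an improper batch learner.

The obstacle is memorization. To use the learner as an optimizer, one trains it on a sample from the empirical distribution. An improper learner can then fit whichever points it has seen, and its empirical cost need not be concave or Lipschitz in the data. The following ideas deal with this.
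\begin{itemize}
\item We subsample the data so that a point can be revealed as costly but never as cheap. A small bias then removes all the benefit of memorization (Lemma~\ref{lem:potential}).
\item We turn the learner's empirical cost into a potential by random playout \cite{RSS12}. Its increments resemble the hybrid predictors of \cite{Vad17,KL18}, and they need not lie in the simplex. We repair this by altering the recorded costs, adapting the reduction from constrained to unconstrained online learning of Cutkosky and Orabona \cite{CO18}.
\item Uniform exploration would now give $n^{3/4}$. Instead we explore an action less at contexts where we have often been forced to play it, so that a policy's variance is paid for by its own poor performance, as in \cite{DHK11,AHK14}. The potential cannot tolerate changing exploration rates, and we freeze them by a dyadic scheme in the style of Bentley and Saxe \cite{BS80}.
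\item For the lower bound, we show that memorization alone competes with every function in a thin box around zero (Lemma~\ref{lem:memo}). This lets a valid learner withhold the best policy.
\end{itemize}

\section{Notation}

Let $[d]=\{1,\ldots,d\}$, let $\Delta_d$ be the simplex, and let $\e_j$ and $\one$ be the basis vectors and the all-ones vector. We write $\ind{\cdot}$ for an indicator. Put $\Z=\X\times[d]$, and let $P_z$ be the product of $P_x$ and the uniform distribution on $[d]$. A randomized policy is a map $\pi:\X\to\Delta_d$. For $z=(x,j)$ we write $\pi[z]$ for the probability of action $j$ at $x$, so that $f[z]=\ind{f(x)=j}$ for $f\in\F$. We assume $n\ge2$ and take measurability for granted.

\section{Setup}

An example is a pair $(x,c)\in\X\times[0,1]^d$. The risk of $\pi$ under a distribution $D$ of examples is $\risk_D(\pi)=\E_{(x,c)\sim D}\,\pi(x)^\tr c$.

\begin{definition}\label{def:learner}
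A \emph{learning curve} is a nonincreasing function $\eps:[1,\infty)\to(0,\infty)$ such that $\eps(1)\ge1$ and $\sqrt m\,\eps(m)$ is nondecreasing. A \emph{batch learner} for $\F$ with curve $\eps$ is a map $\A$ from a sequence of examples and a random seed to a randomized policy, such that for every distribution $D$ and every integer $M\ge1$,
\[
\E_{S\sim D^M}\,\risk_D(\A(S))\le\inf_{f\in\F}\risk_D(f)+\eps(M).
\]
The expectation includes the seed. On the empty sequence the output is arbitrary.
\end{definition}

The main examples are $\eps(m)=(L/m)^{1/p}$ with $L\ge1$ and $p\ge2$, which correspond to sample complexity $L/\alpha^p$ at accuracy $\alpha$. Nothing is assumed about the form of the output, or about the behavior of $\A$ on data that are not i.i.d.

\section{A Potential from a Batch Learner}

Fix a sampling intensity $\eta>0$. A \emph{cell} consists of a set $C\subseteq\Z$, a rate function $\rho:\Z\to[2\eta,1]$, and an interval $J$ of rounds. A \emph{record} for the cell is a sequence $(z_t,\xi_t)_{t\in J}$ with $z_t=(x_t,j_t)\in\Z$ and $\xi_t\in\{0,1\}$. Given a record, define
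\begin{align}\label{eq:weights}
u_t=\frac{2\xi_t}{\rho(z_t)}\,\ind{z_t\in C},\qquad
a_t=\Big(1-\frac{2\eta}{\rho(z_t)}\Big)\ind{z_t\in C},\qquad
w_t=u_t-a_t,
\end{align}
and let $\Lambda=\sum_{t\in J}(u_t+a_t)$. One may think of $u_t$ as an importance-weighted cost for action $j_t$, and of $a_t$ as a reward for the same action.

We form a training set as follows. For each $t\in J$, independently, include $\mathrm{Poisson}(\eta u_t)$ copies of the example $(x_t,\e_{j_t})$ and $\mathrm{Poisson}(\eta a_t)$ copies of $(x_t,\one-\e_{j_t})$. Shuffle the examples and run $\A$ to obtain a policy $\pi$. Put
\[
\widehat V=\sum_{t\in J}w_t\,\pi[z_t],\qquad V=\E[\widehat V\mid\text{record}].
\]
An entry $(z,\xi)$ is called \emph{noise} if $z\sim P_z$ and, given $z$, the bit $\xi$ equals $1$ with probability $\rho(z)/2$.

\begin{lemma}\label{lem:potential}
Let $\A$ be a batch learner for $\F$ with curve $\eps$.
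\begin{enumerate}
\item[(a)] For every record, every $f\in\F$, and every $m\ge1$,
\[
V\le\sum_{t\in J}w_t\,f[z_t]+\eps(m)\Big(\sqrt{2m\Lambda/\eta}+\Lambda\Big).
\]
\item[(b)] If the entries of the record are independent noise, then $\E V\ge0$.
\end{enumerate}
\end{lemma}

Part (a) holds for each record separately, so the record may be built adaptively. Part (b) says that the learner cannot profit from noise, however much it memorizes. It takes the place of the Rademacher bound in \cite{RS16}.

The increments of $V$ will suggest a vector $h\in\reals^d$ to play, and this vector may be far from the simplex. Given a floor $\gamma\in(0,1/d]^d$, let $v$ be the coordinatewise maximum of $h$ and $\gamma$. Define $(q,\widehat c,b)=\Clip(h,\gamma)$ by two cases.
\begin{itemize}
\item If $\|v\|_1\ge1$, let $q$ be the point of $\Delta_d$ on the segment from $\gamma$ to $v$, let $b(j)=\ind{h(j)<\gamma(j)}$, and let $\widehat c=b$.
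\item If $\|v\|_1<1$, let $q=v/\|v\|_1$, $b=0$, and $\widehat c=\one$.
\end{itemize}
In both cases $q\ge\gamma$. We say that action $j$ is \emph{forced} when $b(j)=1$.

\begin{lemma}\label{lem:clip}
For every $c\in[0,1]^d$ and $i\in[d]$, the residual $r=c-\widehat c\in[-1,1]^d$ satisfies
\[
q^\tr c-c(i)\le h^\tr r-r(i)+\gamma^\tr b-b(i).
\]
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:clip}}]
The vector $\widehat c-b$ is constant, and $q(j)=\gamma(j)$ whenever $b(j)=1$. Hence $q^\tr c-c(i)=q^\tr r-r(i)+\gamma^\tr b-b(i)$. If $\widehat c(j)=1$, then $q(j)\ge h(j)$ and $r(j)\le0$. If $\widehat c(j)=0$, then $q(j)\le h(j)$ and $r(j)\ge0$. Therefore $q^\tr r\le h^\tr r$.
\end{proof}

Thus we pay for exploring an action only when it is forced, and each time this happens we gain a full unit against every policy that takes that action.

\section{The BARISTA Algorithm}

The algorithm has one parameter $m\in[1,n]$. We set $\eta=m/(64n)$ and $K=4d^2n^6$.

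\paragraph{Rates.} On round $t$, before seeing $x_t$, the algorithm fixes a function $b_t:\Z\to\{0,1\}$ that says which actions would be forced at each context. Let $G_t=b_1+\cdots+b_t$, with $G_0=0$. The rate $\rho_t(z)$ is the power of $1/2$ determined by
\begin{align}\label{eq:rate}
\frac1{\rho_t(z)}\le1+\frac{G_{t-1}(z)}m<\frac2{\rho_t(z)}.
\end{align}
Rates start at $1$ and never increase. For $t\le n$ they satisfy
\begin{align}\label{eq:ratebounds}
\frac1{\rho_t(z)}\le n,\qquad\frac{64\eta}{\rho_t(z)}\le\frac{m+G_{t-1}(z)}n\le2.
\end{align}
We say that $z$ \emph{drops} on round $t$ if $\rho_{t+1}(z)<\rho_t(z)$.

\paragraph{Cells.} For $1\le s<n$, let $\lambda(s)$ be the largest power of two that divides $s$, and consider the sets of rounds
\[
I_s=(s-\lambda(s),\,s],\qquad J_s=(s,\,s+\lambda(s)]\cap[n].
\]
Let $C_s$ be the set of $z$ that drop on some round in $I_s$. Also let $C_0=\Z$ and $J_0=[n]$. Cell $s$ is the triple $(C_s,\rho_{s+1},J_s)$. It is determined at the end of round $s$, and it has its own record and its own value $V^s$. The cell is \emph{active} on the rounds in $J_s$. The \emph{owner} of $z$ on round $t$ is the largest active $s$ with $z\in C_s$.

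\paragraph{Playout.} For $t\in J_s$, let $\Phi^s_t(z,\xi)$ be the expectation of $V^s$ when the entries before round $t$ are those actually recorded, entry $t$ is $(z,\xi)$, and the later entries are independent noise. Define
\begin{align}\label{eq:h}
h_t(z)=\frac{\rho_t(z)}2\Big(\Phi^s_t(z,1)-\Phi^s_t(z,0)\Big),\qquad s=\text{the owner of $z$ on round $t$}.
\end{align}
A \emph{playout} for round $t$ consists of fresh draws from $P_z$ for the later rounds, together with the randomness needed for the noise bits, the Poisson counts, the shuffle, and the seed of $\A$. Replacing $\Phi^s_t$ in \eqref{eq:h} by the resulting values of $\widehat V^s$ gives an unbiased estimate of $h_t(z)$. Let $\widehat h_t(z)$ be the average of these estimates over $K$ independent playouts. The same playouts are used for every $z$, so $\widehat h_t$ is a fixed function on $\Z$ once they are drawn.

\begin{theorem}\label{thm:main}
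Let $\A$ be a batch learner for $\F$ with curve $\eps$, and let $m\in[1,n]$. For every $P_x$ and every adaptive adversary, BARISTA (Algorithm~\ref{alg}) satisfies
\[
\E[\Reg]=O\Big(m\log n+dn\,\eps(m)\log^{3/2}n\Big),
\]
with an absolute constant. For $\eps(m)=\sqrt{L/m}$, the best choice of $m$ gives $O\big(L^{1/3}(dn)^{2/3}\log^{4/3}n\big)$.
\end{theorem}

\begin{algorithm}[hbtp]
\caption{BARISTA: \textbf{BA}ndit \textbf{R}egret v\textbf{I}a \textbf{STA}tistical learning}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Batch learner $\A$, sampler for $P_x$, parameter $m\in[1,n]$
\FOR{$t=1,\ldots,n$}
\STATE Draw and store $K$ playouts. They define $\widehat h_t$. For every $x$, define $b_t(x,\cdot)$ to be the third output of $\Clip\big(\widehat h_t(x,\cdot),\,\rho_t(x,\cdot)/d\big)$.
\STATE Observe $x_t$ and set $\gamma_t=\rho_t(x_t,\cdot)/d$. Let $q_t$ and $\widehat c_t$ be the first two outputs of $\Clip(\widehat h_t(x_t,\cdot),\gamma_t)$.
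\STATE Draw $j_t$ uniformly from $[d]$ and $U_t$ uniformly from $[0,1]$. Set $z_t=(x_t,j_t)$.
\STATE If $U_t\le\rho_t(z_t)$, play $\pred_t=j_t$. Otherwise draw $\pred_t$ with probabilities proportional to $q_t-\gamma_t$.
\STATE Write $r_t=c_t-\widehat c_t$. Append $(z_t,\xi^s_t)$ to the record of each active cell $s$, where
\[
\xi^s_t=\ind{U_t\le\tfrac12\rho_{s+1}(z_t)\big(1+r_t(j_t)\,\ind{s\text{ owns }z_t}\big)}.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Line 5 gives $\pred_t\sim q_t$. Line 6 uses only bandit feedback. Indeed, the owner $s$ of $z_t$ has $\rho_{s+1}(z_t)=\rho_t(z_t)$ (Lemma~\ref{lem:cells}), so its bit is $0$ unless $U_t\le\rho_t(z_t)$, and in that case $c_t(j_t)$ has been observed. The other active cells receive noise.

\begin{lemma}\label{lem:time}
BARISTA can be implemented with at most $2dK^2n^2$ calls to $\A$ per round. Each call has expected sample size at most $n$, and the returned policy is evaluated on at most $n$ contexts.
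\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:time}}]
With each context $x$ drawn on round $t$, whether real or part of a playout, we store $\rho_1(x,\cdot),\ldots,\rho_t(x,\cdot)$. These values determine membership in all cells active on that round. Now take a new context $x$, and suppose that its rates are known up to some round $\tau$. Computing $\widehat h_\tau(x,\cdot)$ takes $2dK$ calls, since the rates of all the other contexts involved have been stored. This yields $b_\tau(x,\cdot)$ and hence $\rho_{\tau+1}(x,\cdot)$. A new context therefore costs at most $2dKn$ calls, and each round introduces at most $Kn$ contexts. The sample size bound follows from \eqref{eq:weights} and \eqref{eq:ratebounds}.
\end{proof}

Consequently, any polynomial-time agnostic learner with sample complexity $L/\alpha^p$, $p\ge2$, gives a bandit algorithm with expected polynomial running time and regret
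\[
\widetilde O\big(L^{1/(p+1)}(dn)^{p/(p+1)}\big).
\]
The benchmark is the exact optimum over $\F$, even when that optimum is hard to approximate. The degree of the polynomial in Lemma~\ref{lem:time} is large, and we have not tried to reduce it.

We remark that the learner has to be distribution-free. Let $P_x$ be uniform on $[0,1]$, and let $\F$ consist of the two-action policies that choose action $1$ outside a finite set. A constant policy has zero excess risk under $P_x$. Yet costs drawn uniformly from $\{\e_1,\e_2\}$ force expected regret $n/2$.

\section{Optimality}

In this section we show that Theorem~\ref{thm:main} cannot be improved, apart from logarithmic factors and the dependence on $d$.

\subsection{The lower bound}

As in \cite{HK16}, we count oracle queries and allow unlimited computation between them. A \emph{reduction} is an online algorithm that knows $n$, $P_x$ and $\eps$, and has two kinds of access to an indexed class $\F=\{f_1,\ldots,f_N\}$. It may ask for the full table of any $f_i$. It may also run $\A$ on any sequence of examples, with any seed, and receive the full table of the output.

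Let $m_*$ be the solution of $m=n\,\eps(m)$. Since $\eps$ is nonincreasing,
\[
m_*\le\min_m\{m+n\,\eps(m)\}\le2m_*.
\]
For $\eps(m)=\sqrt{L/m}$ we have $m_*=L^{1/3}n^{2/3}$ and $\eps(1)^2=L$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\kappa>0$ with the following property. Let $\eps$ be a learning curve with $\eps(1)\ge1/\kappa$ and $\eps(n)\le1$. Let $d=2$, and let $P_x$ be uniform on $[n]$. For every reduction that makes at most $\kappa\exp(\kappa\,\eps(1)^2)/n$ queries, there are a class $\F$ with $\ln|\F|\le\eps(1)^2$, a batch learner for $\F$ with curve $\eps$, and an adversary, such that
\[
\E[\Reg]\ge\kappa\,m_*.
\]
This holds even if the whole vector $c_t$ is revealed after each round. The cost $c_t$ depends only on $x_1,\ldots,x_t$.
\end{theorem}

The obstruction is purely computational. For $\eps(m)=\sqrt{L/m}$, exponential weights over the same class has regret $O(\sqrt{Ln})$.

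\subsection{A learner that withholds the best policy}\label{sec:construction}

Name the actions $\pm1$ and identify a randomized policy with its vector of mean actions $g\in[-1,1]^n$. Given an example $(x,c)$, use the seed to draw a label $y\in\{\pm1\}$ with mean $c(-1)-c(+1)$. For a distribution $D$, put $\theta=\E[y\,\e_x]\in\reals^n$. Then $\risk_D(g)$ equals $-\frac12\ip g\theta$ plus a constant. For a sample, let $\widehat\theta$ be the average of $y\,\e_x$. The \emph{memorizer} is the policy $g_0=\mathrm{sign}(\widehat\theta)$, where $\mathrm{sign}(0)=0$.

Fix $k\ge1$ and $\alpha\in(0,1/2]$. For $\sigma\in\{\pm1\}^n$, let
\[
B(\sigma)=\big\{g\in[-1,1]^n:\ \|g-\alpha\sigma\|_2\le\sqrt{2k}\big\}.
\]

\begin{lemma}\label{lem:memo}
For every $D$, every $\sigma$ and every $g\in B(\sigma)$, the memorizer of $M\ge k$ examples satisfies
\[
\ip g\theta-\E\ip{g_0}\theta\le9\sqrt{k/M}+5\alpha\min\big\{1,\sqrt{\alpha n/M}\big\}.
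\]
\end{lemma}

Uniform convergence over the box $[-\alpha,\alpha]^n$ would give $\alpha\sqrt{n/M}$. The memorizer gains a further factor $\sqrt\alpha$ because it predicts $\pm1$ where the box can only predict $\pm\alpha$.

Let $N=\lceil e^k\rceil$, and take any pairs $(f_i,\sigma_i)$, $i\in[N]$, of vectors in $\{\pm1\}^n$. The class is $\F=\{f_1,\ldots,f_N\}$. We say that a vector $\widehat\theta$ \emph{exposes} a pair $(f,\sigma)$ if
\[
\ip f{\widehat\theta}>\max_{g\in B(\sigma)}\ip g{\widehat\theta}.
\]
The learner splits its $M$ examples into three parts of size $\lfloor M/3\rfloor$, with averages $\widehat\theta_1,\widehat\theta_2,\widehat\theta_3$ (all zero if $M<3$). Its candidates are the memorizer $g_0=\mathrm{sign}(\widehat\theta_2)$ and those $f_i$ whose pair is exposed by $\widehat\theta_1$. It returns the candidate with the largest inner product with $\widehat\theta_3$, breaking ties by the smallest index.

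\begin{lemma}\label{lem:valid}
There is an absolute constant $\kappa_0\ge1$ such that, for every choice of the pairs, every $D$ and every $M\ge1$, this learner has expected excess risk at most
\[
\kappa_0\Big(\sqrt{k/M}+\alpha\min\big\{1,\sqrt{\alpha n/M}\big\}\Big).
\]
\end{lemma}

In the proof of Theorem~\ref{thm:lower}, each $f_i$ is a random vector with mean $\alpha\sigma_i$. The adversary picks one $\sigma_i$ and uses it to label each context on its first appearance only, so memorization is useless online. The policy $f_i$ gains order $\alpha n$. But a training set built from $\sigma_i$ almost never exposes $f_i$.

The same proof applies when each context appears once and the reduction is shown all labels except the one to be predicted. For $\eps(m)=\sqrt{L/m}$, leave-one-out excess error $\alpha$ then requires order $L/\alpha^3$ points. Dughmi, Kalayci and York \cite{DKY24} discuss a possible factor $1/\alpha$ between agnostic PAC and transductive learning, and show that statistically it does not arise for binary classes. For efficient black-box reductions it does.

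\section{Open Problems and Future Directions}

Theorem~\ref{thm:lower} is a statement about oracles. It would be good to have an explicit class that exhibits the same gap under a standard cryptographic assumption.

BISTRO makes $d$ oracle calls per round, while BARISTA makes a large polynomial number. One reason is that $\Clip$ is nonlinear, so a single playout does not suffice. Another is that rates must be recomputed for every new context. We do not know whether a few calls per round are enough, or whether the unlabeled data can be dispensed with.

Finally, the adversary in Theorem~\ref{thm:lower} remembers which contexts have appeared. If instead each $c_t$ is a function of $x_t$ fixed in advance, the optimal full-information rate remains open.

\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:potential}}]
(a) We may assume $\Lambda>0$. Let $D$ put mass $u_t/\Lambda$ on $(x_t,\e_{j_t})$ and mass $a_t/\Lambda$ on $(x_t,\one-\e_{j_t})$, for each $t\in J$. For every policy $\pi$,
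\[
\Lambda\,\risk_D(\pi)=\sum_{t}w_t\,\pi[z_t]+\sum_ta_t.
\]
The size $M$ of the training set is $\mathrm{Poisson}(\eta\Lambda)$, and given $M$ the training set is an i.i.d.\ sample from $D$. Given $M$, the expected excess risk is at most
\[
\eps(m)\Big(1+\sqrt{2m/(M+1)}\Big).
\]
For $M\ge1$ this holds because $\eps(M)\le\eps(m)\max\{1,\sqrt{m/M}\}$. For $M=0$ it holds because $1\le\eps(1)\le\sqrt m\,\eps(m)$. Now use Jensen's inequality and $\E[1/(M+1)]\le1/(\eta\Lambda)$, and multiply by $\Lambda$.

(b) Condition on $(z_t)_{t\in J}$, and let $N_t$ be the $\mathrm{Poisson}(\eta u_t)$ count. The pairs $(\xi_t,N_t)$ are independent across $t$, and $\pi$ depends on the bits only through the counts $N_t$. Hence
\[
\E\big[w_t\,\pi[z_t]\big]=\E\big[\E[w_t\mid N_t]\;\pi[z_t]\big].
\]
Since $\pi[z_t]\ge0$, it suffices to show that $\E[u_t\mid N_t]\ge a_t$ when $z_t\in C$. Write $\rho=\rho(z_t)$. If $N_t>0$, then $u_t=2/\rho\ge a_t$. In the other case,
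\[
\E[u_t\mid N_t=0]\ge\E\big[u_t\,\ind{N_t=0}\big]=\frac2\rho\cdot\frac\rho2\cdot e^{-2\eta/\rho}\ge1-\frac{2\eta}\rho=a_t.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:memo}}]
Fix a context $x$ of probability $p_x$, and put $\tau_x=\sqrt{1+3Mp_x}/M$. We claim that
\begin{align}\label{eq:percoord}
a\,|\theta_x|-\theta_x\,\E g_0(x)\le\tau_x\,a^2\qquad\text{for all }a\in[0,1].
\end{align}
By symmetry we may assume $\theta_x>0$. Let $Y$ be the sum of the labels seen at $x$. It is a sum of $M$ independent variables in $\{-1,0,1\}$, each with first and third moments $\theta_x$ and second moment $p_x$. With $\mu=M\theta_x$, this gives $\E Y=\mu$ and $\E Y^3\le\mu(1+3Mp_x+\mu^2)$.

Flipping all labels shows that $\nu(i)=\Pr[Y=i]-\Pr[Y=-i]$ is nonnegative for $i\ge1$. The sums of $\nu(i)$, $i\,\nu(i)$ and $i^3\nu(i)$ over $i\ge1$ are $\E g_0(x)$, $\E Y$ and $\E Y^3$. H\"older's inequality therefore gives $(\E Y)^3\le(\E g_0(x))^2\,\E Y^3$. With $s=\theta_x/\tau_x$ we obtain
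\[
\E g_0(x)\ge\frac\mu{\sqrt{1+3Mp_x+\mu^2}}=\frac s{\sqrt{1+s^2}}\ge\frac s{1+s}.
\]
So the left side of \eqref{eq:percoord} is at most $\tau_x\big(as-s^2/(1+s)\big)$. The claim follows from
\[
(1+s)\Big(a^2-as+\frac{s^2}{1+s}\Big)=a^3+(1-a)(a^2-as+s^2)\ge0.
\]

Let $v_x=\max\{|g(x)|-\alpha,0\}$, so that $v_x\le1$ and $\sum_xv_x^2\le2k$. Since $\tau_x\le1/M+\sqrt{3p_x/M}$, the Cauchy--Schwarz inequality and $M\ge k$ give
\[
\sum_x\tau_xv_x^2\le\frac{2k}M+\sqrt{\frac{6k}M}\le4.5\sqrt{\frac kM},\qquad
\sum_x\tau_x\le\frac nM+\sqrt{\frac{3n}M}.
\]
If $M\le\alpha n$, apply \eqref{eq:percoord} with $a=v_x$. As $\|\theta\|_1\le1$, the quantity to be bounded is at most $\alpha+\sum_x\tau_xv_x^2$. If $M>\alpha n$, apply \eqref{eq:percoord} with $a=|g(x)|\le\alpha+v_x$. The quantity is then at most
\[
2\sum_x\tau_xv_x^2+2\alpha^2\Big(\frac nM+\sqrt{\frac{3n}M}\Big)\le9\sqrt{\frac kM}+5\alpha\sqrt{\frac{\alpha n}M}.\qedhere
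\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:valid}}]
Let $M'=\lfloor M/3\rfloor$. Excess risk is at most $1$, so we may assume $M'\ge k$. Let $f_i$ minimize the risk over $\F$. Define $\widetilde g=f_i$ if its pair is exposed by $\widehat\theta_1$, and $\widetilde g=g_0$ otherwise. In either case $\widetilde g$ is a candidate. There are at most $N+1$ candidates, and they are independent of $\widehat\theta_3$. By Hoeffding's maximal inequality, the output $\widehat g$ satisfies
\[
\E\ip{\widetilde g-\widehat g}\theta\le\sqrt{2\ln(N+1)/M'}=O\big(\sqrt{k/M'}\big).
\]

If the pair is not exposed, then some $g\in B(\sigma_i)$ has $\ip{f_i}{\widehat\theta_1}\le\ip g{\widehat\theta_1}$. On this event,
\[
\ip{f_i}\theta\le\max_{g\in B(\sigma_i)}\ip g\theta+\big|\ip{\alpha\sigma_i-f_i}{\widehat\theta_1-\theta}\big|+\sqrt{2k}\,\|\widehat\theta_1-\theta\|_2.
\]
The last two terms are nonnegative, with expectations at most $2/\sqrt{M'}$ and $\sqrt{2k/M'}$. The event is independent of $g_0$. Hence $\E\ip{f_i-\widetilde g}\theta$ is at most $O(\sqrt{k/M'})$ plus the bound of Lemma~\ref{lem:memo} for $M'$ examples. Adding the two estimates proves the lemma.
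\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Use the construction of Section~\ref{sec:construction} with
\[
k=\Big(\frac{\eps(1)}{2\kappa_0}\Big)^2,\qquad\alpha=\frac{\eps(m_*)}{2\kappa_0}=\frac{m_*}{2\kappa_0n}.
\]
For small $\kappa$ we have $k\ge1$, and so $\ln N\le k+1\le\eps(1)^2$. The assumption $\eps(n)\le1$ gives $m_*\le n$, and so $\alpha\le1/2$. The bound of Lemma~\ref{lem:valid} is at most
\[
\frac{\eps(1)}{2\sqrt M}+\frac{\eps(m_*)}2\min\big\{1,\sqrt{m_*/M}\big\}\le\eps(M),
\]
by the two monotonicity properties of $\eps$. The learner thus has curve $\eps$ for every choice of the pairs.

Draw the pairs independently. Each $\sigma_i$ is uniform, and given $\sigma_i$ the coordinates of $f_i$ are independent with means $\alpha\sigma_i(x)$. Draw one more pair $(f^*,\sigma^*)$ in the same way, and a uniform index $i^*\in[N]$. The \emph{real} instance is obtained by replacing pair $i^*$ with $(f^*,\sigma^*)$. The \emph{dummy} instance keeps the original list.

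In both instances the adversary acts as follows. Let $T$ be the set of rounds on which a context appears for the first time. For $t\in T$ and $a\in\{\pm1\}$, it sets $c_t(a)=\frac12(1-a\,\sigma^*(x_t))$. On the other rounds both actions cost $\frac12$. Run the reduction on both instances with the same contexts and coins, and let $Q$ be its query budget.

\emph{The two runs rarely differ.} Fix $\sigma^*$ and a vector $\widehat\theta$. The set $B(\sigma^*)$ is the intersection of a cube and a ball with a common interior point. By convex duality there is a decomposition $\widehat\theta=\theta'+\theta''$, not depending on $f^*$, such that
\[
\max_{g\in B(\sigma^*)}\ip g{\widehat\theta}=\|\theta'\|_1+\alpha\ip{\sigma^*}{\theta''}+\sqrt{2k}\,\|\theta''\|_2.
\]
Since $\ip{f^*}{\theta'}\le\|\theta'\|_1$, the pair $(f^*,\sigma^*)$ is exposed only if $\ip{f^*-\alpha\sigma^*}{\theta''}>\sqrt{2k}\,\|\theta''\|_2$. By Hoeffding's inequality this has probability at most $e^{-k}$.

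Given $\sigma^*$, the dummy run is independent of $f^*$. So the probability that one of its queries exposes $(f^*,\sigma^*)$ is at most $Qe^{-k}$. The dummy run is also independent of $i^*$. So the probability that it asks for policy $i^*$, or receives it from the learner, is at most $Q/N\le Qe^{-k}$. If neither event occurs, then by induction over the queries the real instance gives the same answers as the dummy one, and the runs coincide.

\emph{Regret.} Let $\bar y_t\in[-1,1]$ be the mean action under $q_t$ in the real run. Comparing with $f^*$,
\[
\Reg\ge\frac12\sum_{t\in T}f^*(x_t)\,\sigma^*(x_t)-\frac12\sum_{t\in T}\bar y_t\,\sigma^*(x_t).
\]
The first term has expectation $\frac\alpha2\,\E|T|\ge\frac\alpha2(1-1/e)\,n\ge0.3\,\alpha n$. In the dummy run the second term has expectation zero, because for $t\in T$ the sign $\sigma^*(x_t)$ is independent of everything seen so far. Its values in the two runs differ by at most $n$. Therefore
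\[
\E[\Reg]\ge0.3\,\alpha n-2nQe^{-k}.
\]
Recall that $\alpha n=m_*/(2\kappa_0)$ and $m_*\ge1$. For small enough $\kappa$, the query budget gives $2nQe^{-k}\le2\kappa\le0.1\,\alpha n$, and the regret is at least $\kappa m_*$. By averaging, the same bound holds for some fixed list of pairs and some fixed $i^*$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Write $\eps=\eps(m)$ and $\ell=1+\lceil\log_2n\rceil$. The regret is at most $n$, and $\eps\ge1/\sqrt m$. We may therefore assume that $\eps<1/4$ and $d\le n$. We begin with two properties of the cells.

\begin{lemma}\label{lem:cells}
The following hold on every run.
\begin{enumerate}
\item[(a)] Fix $t$ and $z$. As $s$ ranges over the active cells that contain $z$, the ratios $\rho_{s+1}(z)/\rho_t(z)$ are distinct elements of $\{1,2,4,\ldots\}$. The owner has ratio $1$.
\item[(b)] $\sum_s|J_s|\le\ell n$ and $\sum_s\sqrt{|J_s|\,P_z(C_s)}\le\ell^{3/2}\sqrt n$.
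\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cells}}]
(a) A cell $s\ge1$ is active on round $t$ exactly when $s\le t-1<s+\lambda(s)$, that is, when $s$ is obtained from $t-1$ by zeroing some number of its lowest binary digits. The intervals $I_s$ of these cells partition $\{1,\ldots,t-1\}$. If $s$ is the owner, then $z$ drops in none of the later intervals, and so $\rho_{s+1}(z)=\rho_t(z)$. If $s<s'$ are active and $z\in C_{s'}$, then $z$ drops in $I_{s'}\subseteq(s,s']$, and so $\rho_{s'+1}(z)<\rho_{s+1}(z)$.

(b) Group the cells by the value of $\lambda(s)$, with cell $0$ in a group of its own. There are at most $\ell$ groups. Within a group the sets $J_s$ are disjoint, so $\sum|J_s|\le n$. The sets $I_s$ are disjoint too, and by \eqref{eq:ratebounds} each $z$ drops at most $\log_2n$ times before round $n$. Hence $\sum P_z(C_s)\le\ell$ within a group. Apply the Cauchy--Schwarz inequality to each group.
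\end{proof}

\paragraph{The class has few patterns.}
Let $\delta$ be the size of a set that $\F$ shatters in the sense of Natarajan \cite{Nat89}: each point has two designated actions, and $\F$ realizes all $2^\delta$ combinations. Suppose $\delta\ge2$. Put the uniform distribution on this set, choose a combination at random, and charge cost $1$ for disagreeing with it. With $M=\lfloor\delta/2\rfloor$ examples at least half of the points are unseen, so $\eps(M)\ge1/4$. It follows that $M<m$, and then $\sqrt M/4\le\sqrt M\,\eps(M)\le\sqrt m\,\eps$. As $m\eps^2\ge1$, the Natarajan dimension of $\F$ is at most $33m\eps^2$.

Natarajan's lemma \cite[Lemma 29.4]{SB14} states that a class of dimension $\delta$ has at most $(Nd^2)^\delta$ restrictions to $N$ points. Thus $\F$ has at most $e^H$ restrictions to any $2n$ contexts, where
\begin{align}\label{eq:H}
H=33m\eps^2\ln(2n^3).
\end{align}

\paragraph{The potential telescopes.}
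Let $\Phi^s_t=\Phi^s_t(z_t,\xi^s_t)$ for $t\in J_s$, and let $\Phi^s_s$ be the expectation of $V^s$ over a record of pure noise. By Lemma~\ref{lem:potential}(b), $\Phi^s_s\ge0$. On the last round of $J_s$, the quantity $\Phi^s_t$ equals $V^s$, the value of the actual record.

Fix $t\in J_s$. Given the first $t-1$ rounds, $z_t$ has law $P_z$. If $\xi^s_t$ were a noise bit, then $\Phi^s_t$ would have conditional mean $\Phi^s_{t-1}$. Given also $z_t$ and $r_t$, the probability that $\xi^s_t=1$ differs from its noise value by $\frac12\rho_t(z_t)\,r_t(j_t)$ if $s$ owns $z_t$, and by zero otherwise. Hence, by \eqref{eq:h},
\[
\E[\Phi^s_t-\Phi^s_{t-1}]=\E\big[h_t(z_t)\,r_t(j_t)\,\ind{s\text{ owns }z_t}\big].
\]
Every $z$ has exactly one owner, and $j_t$ is uniform and independent of $h_t$, $x_t$ and $r_t$. Summing over $s$ and $t$ gives
\[
\E\sum_th_t(x_t,\cdot)^\tr r_t\le d\;\E\sum_sV^s.
\]
By \eqref{eq:ratebounds} we have $|\widehat V^s|\le2n^2$, so each playout estimate of $h_t(z)$ is at most $2n^2$ in absolute value. The playouts are independent of $x_t$, and so $\E|\widehat h_t(x_t,j)-h_t(x_t,j)|\le2n^2/\sqrt K=1/(dn)$. Since $|r_t(j)|\le1$,
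\begin{align}\label{eq:telescope}
\E\sum_t\widehat h_t(x_t,\cdot)^\tr r_t\le1+d\;\E\sum_sV^s.
\end{align}

\paragraph{Decomposition of the regret.}
Let $w^s_t$ and $\Lambda_s$ be the weights \eqref{eq:weights} and the total mass of the actual record of cell $s$. Let $W_t$ be the sum of $w^s_t$ over the cells active on round $t$. By Lemma~\ref{lem:potential}(a), for all $f\in\F$ simultaneously,
\[
\sum_sV^s\le\sum_tW_t\,f[z_t]+\err,\qquad\text{where}\quad\err=\eps\sum_s\big(\sqrt{128n\Lambda_s}+\Lambda_s\big).
\]
Define
\[
X_t(i)=d\,W_t\,\ind{j_t=i}-r_t(i)-\frac{64\eta}{\rho_t(x_t,i)},\qquad
\phi_t(z)=\frac{64\eta}{\rho_t(z)}-b_t(z).
\]
Applying Lemma~\ref{lem:clip} on every round, and then the bound on $\sum_sV^s$, we get for every $f\in\F$
\begin{align*}
\sum_t\big(q_t^\tr c_t-c_t(f(x_t))\big)
&\le\sum_t\widehat h_t(x_t,\cdot)^\tr r_t-d\sum_sV^s+d\,\err+\sum_t\gamma_t^\tr b_t(x_t,\cdot)\\
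&\qquad+\sum_tX_t(f(x_t))+\sum_t\phi_t(x_t,f(x_t)).
\end{align*}
Take the supremum over $f$ and then the expectation. By \eqref{eq:telescope},
\begin{align}\label{eq:decomp}
\E[\Reg]\le1+d\,\E[\err]+\E\sum_t\gamma_t^\tr b_t(x_t,\cdot)+\E\sup_f\sum_tX_t(f(x_t))+\E\sup_f\sum_t\phi_t(x_t,f(x_t)).
\end{align}
We bound the four expectations in turn.

\paragraph{Error of the batch learner.}
Each bit $\xi^s_t$ equals $1$ with conditional probability at most $\rho_{s+1}(z_t)$. So, given the first $s$ rounds, $\Lambda_s$ has mean at most $3|J_s|\,P_z(C_s)$. By Jensen's inequality and Lemma~\ref{lem:cells}(b),
\[
\E[\err]\le\eps\big(\sqrt{384}\,\ell^{3/2}n+3\ell n\big)\le23\,\ell^{3/2}n\,\eps.
\]

\paragraph{Cost of exploration.}
The functions $\rho_t$ and $b_t$ are fixed before $x_t$ is drawn. Hence
\[
\E\sum_t\gamma_t^\tr b_t(x_t,\cdot)=\E\int\sum_t\rho_t(z)\,b_t(z)\,dP_z(z).
\]
By \eqref{eq:rate}, $\rho_t(z)<2m/(m+G_{t-1}(z))$, and the counter at $z$ increases by one whenever $b_t(z)=1$. The integrand is therefore at most $\sum_{g=0}^{n-1}2m/(m+g)\le2m(1+\ln n)$.

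\paragraph{Importance weights.}
Condition on all the contexts $x_1,\ldots,x_n$ and on everything that precedes the draw of $(j_t,U_t)$, including $c_t$. Fix an action $i$, and write $\rho=\rho_t(x_t,i)$ and $Z=d\,W_t\,\ind{j_t=i}$.

Consider an active cell $s$ that contains $(x_t,i)$ and has rate $\rho'$ there. Given $j_t=i$, the weight $w^s_t$ is at most $2/\rho'$, and its second moment is at most $4/\rho'+1\le5/\rho'$. Its mean is $2\eta/\rho'$, plus $r_t(i)$ if $s$ is the owner. We sum over these cells using Lemma~\ref{lem:cells}(a), with Minkowski's inequality for the second moment:
\[
Z\le\frac{4d}\rho,\qquad
\E Z\le r_t(i)+\frac{4\eta}\rho,\qquad
\E Z^2\le\frac{5d}\rho\Big(\sum_{a\ge0}2^{-a/2}\Big)^2\le\frac{60d}\rho.
\]
Put $\beta=\eta/d$. By \eqref{eq:ratebounds}, $\beta Z\le1$. The inequality $e^y\le1+y+y^2$, valid for $y\le1$, gives
\[
\E\,e^{\beta Z}\le\exp\Big(\beta\Big(r_t(i)+\frac{64\eta}\rho\Big)\Big),\qquad\text{that is,}\qquad\E\,e^{\beta X_t(i)}\le1.
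\]
Given the contexts, there are at most $e^H$ action sequences $(f(x_t))_{t\le n}$. For each of them, $\exp\big(\beta\sum_tX_t(f(x_t))\big)$ has conditional mean at most $1$. By Jensen's inequality,
\[
\E\sup_f\sum_tX_t(f(x_t))\le\frac H\beta=\frac{64\,dnH}m.
\]

\paragraph{Forced actions pay for the bias.}
By \eqref{eq:ratebounds}, $\phi_t$ takes values in $[-1,2]$, and for every $z$,
\[
\sum_t\phi_t(z)\le m+G_n(z)-\sum_tb_t(z)=m.
\]
Let $x'_1,\ldots,x'_n$ be draws from $P_x$ that are independent of the run. Given the run, $\sum_t\phi_t(x'_t,f(x'_t))$ has mean at most $m$ for every $f$. Therefore
\[
\E\sup_f\sum_t\phi_t(x_t,f(x_t))\le m+\E\sup_f\sum_t\Big(\phi_t(x_t,f(x_t))-\phi_t(x'_t,f(x'_t))\Big).
\]
Generate the contexts by first drawing $n$ pairs and then, on round $t$, tossing a fair coin to decide which member of pair $t$ is $x_t$ and which is $x'_t$. Condition on the pairs. The function $\phi_t$ is fixed before coin $t$ is tossed. So for each of the at most $e^H$ restrictions of $\F$ to these $2n$ contexts, the last sum is a martingale with increments bounded by $3$. By the Azuma--Hoeffding maximal inequality, the expected supremum is at most $3\sqrt{2nH}$.

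\paragraph{Regret bound.}
Substituting the four bounds into \eqref{eq:decomp},
\[
\E[\Reg]\le1+23\,\ell^{3/2}dn\,\eps+m(3+2\ln n)+\frac{64\,dnH}m+3\sqrt{2nH}.
\]
By \eqref{eq:H} and $m\le n$, the last two terms are $O(dn\,\eps^2\log n)$ and $O(n\,\eps\sqrt{\log n})$. This proves the first claim.

For $\eps(m)=\sqrt{L/m}$, take $m=(dn)^{2/3}(L\ell)^{1/3}$. If this value exceeds $n$, the stated bound already follows from $\Reg\le n$. \qed

\end{document}
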